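# A short proof of the sandwich theorem for invariant and equivariant order continuous vector lattice-valued operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Boccuto's sandwich theorem for convex operators with values in a Dedekind complete vector lattice $R$. The operators are invariant under an amenable group or, if $R$ is a $\rho$-space, equivariant. They are defined in a super Dedekind complete lattice with the $d$-property, and one of them is locally order bounded. We read this last condition as the original proof uses it, on whole order intervals inside the domain, and show that the theorem is false otherwise. We also show that the underlying equivariant Hahn-Banach theorem fails for general Dedekind complete $R$.

*Keywords:* vector lattice, amenability, order continuous functional, Hahn-Banach theorem, sandwich theorem.

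## 1. Introduction

A sandwich theorem places an affine operator between a concave and a convex one, and leads to duality theorems and optimality conditions (see, e.g., [14, 15]). Hahn-Banach-type results in which the linear operator must respect a group or semigroup of transformations also have a long history (see, e.g., [1, 6, 7, 12]).

The main result of Boccuto's paper [5] is an order continuous sandwich theorem of this kind, [5, Theorem 3.2]. Its proof takes the linear operator from two earlier papers, [3] in the invariant case and [4] in the equivariant one. The latter is set in the Luxemburg-Masterson theory of extended order duals [10].

Here we prove the theorem from the beginning, including the existence of the operator. The simplification is that each step involves only finitely many order bounded families in $R$. It can therefore be carried out in one principal ideal, with the ordinary real-valued mean.

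- In the invariant case no vector-valued mean is needed. One scalar inequality shows that the zero operator on the span of the vectors $gx-x$ has a dominated extension.
- In the equivariant case the extended dual and bidual are not needed. The average is found inside a principal ideal by a maximality argument, and it is equivariant because it is unique.

We use no earlier sandwich theorem, no representation by function spaces, and no compactness or fixed point theorem.

Several ingredients are known. The cone in Theorem 3.1 is the one used for Farkas-type results in [14] and [5, Section 4]. Annihilating the vectors $gx-x$ is a classical device (cf. [1, 12]). So is the passage from the conjugates $h^{-1}Lh$ to an equivariant operator: see [11, Theorem 4.10] for dual Banach spaces, while for $\rho$-spaces the idea of a weak average should be credited to [4, 6]. Lemma 2.2 is the Hahn decomposition argument, Lemma 2.3 is a case of a theorem of Nakano (see [2]), and Lemma 2.4 is [5, Remark 1(b)]. We prove all the lemmas.

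The whole proof consists of Section 2 and Theorems 3.1 and 3.2. The rest of the paper discusses the hypotheses and gives applications.

## 2. Preliminaries

Throughout, $R$ is a Dedekind complete vector lattice. For $e\in R^+$ let
$$R_e=\{y\in R:|y|\le ne\text{ for some }n\in\mathbb N\}.$$
In a vector lattice, $y>0$ means $y\ge0$ and $y\neq0$, and $(0,v]=\{y:0<y\le v\}$.

A positive linear map is *order continuous* iff it preserves suprema of increasing nets. A linear map is order continuous iff it is a difference of two such maps. We write $E^\times$ for the space of order continuous real functionals on $E$.

We use Zorn's lemma and the following textbook facts (see [2, Chapter 1]).

- **Hahn-Banach-Kantorovich.** If $p:X\to R$ is sublinear on a real vector space $X$, then every linear map dominated by $p$ on a subspace has a linear extension $L\le p$ to $X$.
- **Riesz-Kantorovich.** A linear map from a vector lattice into $R$ which is order bounded on order intervals is a difference of two positive linear maps.
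- $E^\times$ is a Dedekind complete vector lattice, in which suprema of increasing nets are computed pointwise on $E^+$.
- If $E$ is Dedekind complete and $z\in E^+$, then $P_zy=\bigvee_n(y\wedge nz)$, $y\in E^+$, defines an order continuous linear projection with $0\le P_z\le I$. Moreover, $P_{u^+}u=u^+$ for all $u\in E$.

The lattice $R$ is a *$\rho$-space* iff its evaluation map into the extended order bidual is one-to-one (see [5]). We need only the following immediate consequence, which says that the evaluation at $r>0$ is nonzero.

**($\rho$)** For every $r>0$ there is a positive $\psi\in R_r^\times$ with $\psi(r)>0$.

Let $G$ be an amenable group. Integration against its invariant mean gives a positive linear functional $f\mapsto m_hf(h)$ on the bounded real functions on $G$, with
$$m_h1=1,\qquad m_hf(hg)=m_hf(h)\quad(g\in G).$$
Let $G$ act linearly on a real vector space $X$, and on $R$ by positive linear maps. These have positive inverses, so they preserve suprema and infima. Except in Example 3.4, we assume one of the following:

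- **(inv)** the action on $R$ is trivial;
- **(equiv)** $R$ is a $\rho$-space.

A function $U$ is *equivariant* iff its domain $D(U)$ is $G$-invariant and $U(gx)=gU(x)$ for all $g$ and $x$. In case (inv) this means that $U$ is invariant. Thus both settings of [5] are covered, and we do not require $R\subset X$. Convex functions are understood to have convex domains.

A Dedekind complete vector lattice $X$ is *super Dedekind complete* iff every set having a supremum has a countable subset with the same supremum. It has the *$d$-property* iff, whenever $a_{i,j}\downarrow_j0$ for each $i\in\mathbb N$, there are $w\in X^+$ and indices $k(i)$ with $a_{i,k(i)}\le w$ for all $i$.

If $X$ is a vector lattice, we call $U:D(U)\to R$ *locally order bounded at* $\bar x$ iff for every $r\in X^+$ there are $\delta>0$ and $\gamma\in R$ such that
$$\bar x+\delta x\in D(U)\quad\text{and}\quad U(\bar x+\delta x)\le\gamma\qquad\text{whenever }|x|\le r.\tag{1}$$
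The definition printed in [5] asks for a bound only at points which happen to lie in $D(U)$. However, formula (5) in the proof there evaluates $U$ on a whole order interval around $\bar x$, as in (1). Remark 1 shows that this requirement cannot be dropped.

**Lemma 2.1.** *If $y\in R_e$ and $y\not\le0$, then $\varphi(y)>0$ for some positive linear functional $\varphi$ on $R_e$. If $R$ is a $\rho$-space, $\varphi$ can be chosen order continuous.*

*Proof.* The functional $s(z)=\inf\{t\ge0:z\le te\}$ is sublinear on $R_e$, and $s(y)>0$ because $R$ is Archimedean. Take a linear $\varphi\le s$ with $\varphi(y)=s(y)$. It is positive, since $s(z)=0$ for $z\le0$.

If $R$ is a $\rho$-space, take $\psi$ as in ($\rho$) for $r=y^+$. Since $(y-e/n)^+\uparrow y^+$, some $z=(y-e/n)^+$ has $\psi(z)>0$. Now
$$z+\tfrac1nP_ze=P_zy\le y^+.$$
Hence $P_z$ maps $R_e$ into $R_{y^+}$, and $\varphi=\psi\circ P_z$ satisfies $\varphi(y)\ge\psi(z)>0$. □

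**Lemma 2.2.** *Let $E$ be a Dedekind complete vector lattice, $\lambda\in E^\times$, $u\in E^+$ and $\lambda(u)>0$. Then $\lambda>0$ on $(0,v]$ for some $v\in(0,u]$.*

*Proof.* The set $\{v\in[0,u]:\lambda(v)\ge\lambda(u)\}$ contains the infima of its nonempty chains, so it has a minimal element $v$, and $v\ne0$. If $0<y\le v$, then $\lambda(v-y)<\lambda(u)\le\lambda(v)$, so $\lambda(y)>0$. □

**Lemma 2.3.** *Let $R$ be a $\rho$-space, $E=R_e$, and let $F:E^\times\to\mathbb R$ be linear, with $|F(\varphi)|\le\varphi(e)$ for $\varphi\ge0$. Then there is a unique $r\in E$ such that $F(\varphi)=\varphi(r)$ for all $\varphi\in E^\times$.*

*Proof.* Uniqueness follows from Lemma 2.1. The set
$$C=\{r\in E:\varphi(r)\le F(\varphi)\text{ for all positive }\varphi\in E^\times\}$$
contains $-e$, is bounded above by $e$ (Lemma 2.1), and contains the suprema of its nonempty chains. Let $r$ be maximal in $C$, and put $H(\varphi)=F(\varphi)-\varphi(r)$. As $0\le H(\varphi)\le\varphi(e-r)$ for $\varphi\ge0$, the functional $H$ is order continuous on $E^\times$.

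Suppose that $H\neq0$. Then $H(\varphi)>\varepsilon\varphi(e)$ for some $\varphi>0$ and $\varepsilon>0$. By Lemma 2.2 in $E^\times$, we may choose $\varphi>0$ so that
$$H(\theta)>\varepsilon\theta(e)\quad\text{for all }\theta\in(0,\varphi].\tag{2}$$
Since $\varphi(e)>0$, Lemma 2.2 in $E$ gives $x\in(0,e]$ with $\varphi>0$ on $(0,x]$.

By maximality $r+\varepsilon x\notin C$, that is, $H(\psi)<\varepsilon\psi(x)$ for some $\psi>0$. Again we may choose $\psi>0$ so that
$$H(\theta)<\varepsilon\theta(x)\quad\text{for all }\theta\in(0,\psi].\tag{3}$$
In particular $\psi(x)>0$. Multiplying $\psi$ by a positive constant preserves (3), so we may assume $\psi(x)>\varphi(x)$. Lemma 2.2 then gives $z\in(0,x]$ with $\psi\ge\varphi$ on $[0,z]$.

Let $\theta=\varphi\circ P_z$, so that $\theta(y)=\sup_n\varphi(y\wedge nz)$ for $y\in E^+$. Then $0\le\theta\le\varphi$, $\theta\le\psi$ and $\theta(z)=\varphi(z)>0$. By (2) and (3), $\theta(e)<\theta(x)$, which contradicts $x\le e$. □

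**Lemma 2.4.** *If $X$ is super Dedekind complete and has the $d$-property, then every linear map $T:X\to R$ which is order bounded on order intervals is order continuous.*

*Proof.* By the Riesz-Kantorovich theorem we may assume $T\ge0$. If $x_\alpha\downarrow0$, the net contains a sequence $z_j\downarrow0$. The $d$-property, applied to $a_{i,j}=iz_j$, gives $z_{k(i)}\le w/i$. So $0\le\bigwedge_\alpha Tx_\alpha\le Tw/i$ for every $i$, and the infimum is $0$. □

## 3. The main results

We begin with a Hahn-Banach-type theorem, in which $X$ need not be ordered.

**Theorem 3.1.** *Assume (inv) or (equiv). Let $A\subset X\times R$ be convex and invariant under the maps $(x,y)\mapsto(gx,gy)$, $g\in G$. Suppose that*

*3.1.1) for every $x\in X$ there are $t>0$ and $y\in R$ with $(tx,y)\in A$;*

*3.1.2) $(0,y)\in A$ implies $y\ge0$.*

*Then there is an equivariant linear map $L_0:X\to R$ with $L_0x\le y$ for all $(x,y)\in A$.*

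*Proof.* Let $B_x=\{y:(x,y)\in\bigcup_{t>0}tA\}$. These sets are nonempty, $B_0\subset R^+$, and $B_x+B_{x'}\subset B_{x+x'}$ by convexity. So $B_x$ is bounded below by $-y'$ for any $y'\in B_{-x}$. As $B_{tx}=tB_x$ for $t>0$ and $B_{gx}=gB_x$, the function $p(x)=\bigwedge B_x$ is sublinear and equivariant. It suffices to find an equivariant linear $L_0\le p$.

Take any linear $L\le p$ and put $L_h=h^{-1}Lh$ for $h\in G$. Then $L_h\le p$, and so
$$|L_hx|\le e_x:=|p(x)|+|p(-x)|\qquad(h\in G,\ x\in X).$$

*Case (inv).* Let $N$ be the subspace of all finite sums $z=\sum_i(g_ix_i-x_i)$. Given such a sum, put $e=|p(z)|+\sum_ie_{x_i}$. For every positive linear functional $\varphi$ on $R_e$,
$$\varphi(p(z))\ge m_h\varphi(Lhz)=\sum_i\big(m_h\varphi(Lhg_ix_i)-m_h\varphi(Lhx_i)\big)=0.$$
By Lemma 2.1, $p\ge0$ on $N$. So the zero map on $N$ has a linear extension $L_0\le p$, and this extension is invariant.

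*Case (equiv).* By Lemma 2.3 there is a unique $L_0x\in R_{e_x}$ such that, for $e=e_x$,
$$\varphi(L_0x)=m_h\varphi(L_hx)\quad\text{for all }\varphi\in R_e^\times.\tag{4}$$
Restricting functionals, we see that (4) holds for every $e\ge e_x$. Thus one $e$ serves for any finite set of vectors, and Lemma 2.1 shows that $L_0$ is linear and $L_0\le p$, because each $L_h$ has these properties.

Finally, let $g\in G$. We have $e_{gx}=ge_x$ and $L_hg=gL_{hg}$. If $\varphi\in R_{ge_x}^\times$, then $\varphi\circ g\in R_{e_x}^\times$, and hence
$$\varphi(L_0gx)=m_h(\varphi\circ g)(L_{hg}x)=m_h(\varphi\circ g)(L_hx)=\varphi(gL_0x).$$
By Lemma 2.1, $L_0gx=gL_0x$. □

**Theorem 3.2 (Sandwich theorem).** *Assume (inv) or (equiv), and let $X$ be super Dedekind complete with the $d$-property. Let $U$, $V$ be convex equivariant $R$-valued functions with domains in $X$, such that $U+V\ge0$ on $D(U)\cap D(V)$. Suppose that*

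*3.2.1) $U$ or $V$ is locally order bounded, in the sense of (1), at some $\bar x\in D(U)\cap D(V)$.*

*Then there are an equivariant order continuous linear map $L_0:X\to R$ and $u_0\in R$ such that*
$$L_0a-u_0\le U(a)\quad(a\in D(U)),\qquad L_0b-u_0\ge-V(b)\quad(b\in D(V)).\tag{5}$$

*Proof.* The set
$$A=\{(a-b,y):a\in D(U),\ b\in D(V),\ y\ge U(a)+V(b)\}$$
is convex and invariant, and satisfies 3.1.2). For each $r\in X^+$ there are $\delta>0$ and $\gamma'\in R$ with
$$(\delta x,\gamma')\in A\quad\text{whenever }|x|\le r.\tag{6}$$
Indeed, take $(a,b)=(\bar x+\delta x,\bar x)$ if $U$ satisfies (1), and $(a,b)=(\bar x,\bar x-\delta x)$ if $V$ does. In particular 3.1.1) holds.

Let $L_0$ be given by Theorem 3.1. By (6), $|L_0x|\le\gamma'/\delta$ for $|x|\le r$, so $L_0$ is order continuous by Lemma 2.4. Moreover,
$$L_0a-U(a)\le L_0b+V(b)\qquad(a\in D(U),\ b\in D(V)).$$
Thus $u_0=\bigvee_a(L_0a-U(a))$ exists and satisfies (5). □

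**Remark 1.** In [5] the point $\bar x$ is also assumed to be an algebraic relative interior point of both domains. We have not needed this. On the other hand, it cannot replace the inclusion in (1). Both examples below satisfy the hypotheses of [5, Theorem 3.2], read literally, with $\bar x=0$.

(a) Let $G=\mathbb Z$ act on $X=\mathbb R^{\mathbb Z}$ by shifts. Let $R=D(U)=D(V)$ be the space of constant sequences, and $U(x)=x=-V(x)$. Then (5) forces $L_0\mathbf 1=\mathbf 1$. But $\mathbf 1=gx-x$ for $x=(k)_{k\in\mathbb Z}$ and a unit shift $g$, so every invariant linear map vanishes at $\mathbf 1$.

(b) Even an algebraic interior point is not enough. Let $G$ be trivial, $X=\mathbb R^{\mathbb N}$ and $R=\mathbb R$. Take a linear functional $f$ which vanishes on finitely supported sequences and has $f(\mathbf 1)=1$. Put $U=f=-V$ on $\{x:|f(x)|<1\}$. Then $U$ is bounded, but (5) forces $L_0=f$, which is not order continuous.

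Theorem 3.1 also gives the subgradients of a composite function (cf. [5, Theorem 3.8]).

**Corollary 3.3.** *Assume (inv) or (equiv). Let $G$ act linearly on a vector space $Y$, and let $T:Y\to X$ and $S:Y\to R$ be linear and equivariant. Let $U:D(U)\to R$ be convex and equivariant, with $0$ an algebraic interior point of $D(U)\subset X$ and $U(0)=0$. If $Sy\le U(Ty)$ whenever $Ty\in D(U)$, then $S=L\circ T$ for some equivariant linear $L:X\to R$ with $L\le U$ on $D(U)$.*

*Proof.* Apply Theorem 3.1 to
$$\{(a-Ty,r):a\in D(U),\ y\in Y,\ r\ge U(a)-Sy\}.$$
We obtain $La-LTy\le U(a)-Sy$. Taking $y=0$ gives $L\le U$. Taking $a=0$ gives $Sy\le LTy$ for all $y$, and equality follows by linearity. □

The existence of equivariant linear minorants for an arbitrary Dedekind complete $R$ is listed as open in [5, Section 3]. The next example shows that they need not exist, so some hypothesis such as (inv) or (equiv) is necessary in Theorem 3.1. We do not claim that $X$ has the $d$-property here. For related Baire category obstructions, see [9] and [13, Section 8].

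**Example 3.4.** Let $\Gamma$ be the free group on two generators, $\Omega=\Gamma^{\mathbb Z}$ and $(\sigma\omega)_k=\omega_{k+1}$. The homeomorphism $\tau(\omega,\gamma)=(\sigma\omega,\omega_0\gamma)$ of the Polish space $\Omega\times\Gamma$ is topologically transitive. Indeed, prescribing the coordinates $-k,\dots,k$ of both $\omega$ and $\sigma^{2k+2}\omega$ leaves $\omega_{k+1}$ free, so $\omega_{2k+1}\cdots\omega_0$ can take any value.

Let $X$ be the lattice of bounded Borel functions on $\Omega\times\Gamma$ modulo meagre sets, and $R$ the sublattice of functions independent of $\gamma$. Both are Dedekind complete, since the Borel sets of a Polish space modulo meagre sets form a complete Boolean algebra. Let $G=\mathbb Z$ act through $f\mapsto f\circ\tau$. The map $p:X\to R$, $p(f)(\omega)=\sup_\gamma f(\omega,\gamma)$, is sublinear and equivariant.

Suppose that $L\le p$ is linear and equivariant. Then $L$ is positive, $L1=1$ and $|Lf|\le p(|f|)$. So, for open $W\subset\Omega$, functions which agree on $W\times\Gamma$ have images which agree on $W$. For $S\subset\Gamma$ put $\mu_S=L1_{\Omega\times S}$. Using equivariance on each set $W=\{\omega:\omega_0=s\}$, we get
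$$\mu_S(\sigma\omega)=\mu_{\omega_0^{-1}S}(\omega)\quad\text{off a meagre set}.$$
Hence $(\omega,\gamma)\mapsto\mu_{\gamma S}(\omega)$ is $\tau$-invariant off a meagre set. By the topological zero-one law [8, Theorem 8.46], such a Borel function equals a constant $c(S)$ off a meagre set. Then $c$ is a finitely additive probability on all subsets of $\Gamma$ with $c(\gamma S)=c(S)$. This is impossible, because $\Gamma$ is not amenable.

## 4. Applications to optimization problems

In this section we assume (inv) or (equiv), and $X$ is super Dedekind complete with the $d$-property. We write $U^c(L)=\bigvee_{a\in D(U)}(La-U(a))$ when this supremum exists. First we recover the duality theorem and the optimality condition [5, Theorems 3.3 and 3.4].

**Corollary 4.1.** *Let $U$, $V$ be convex equivariant functions satisfying 3.2.1), and suppose that $c=\bigwedge\{U(x)+V(x):x\in D(U)\cap D(V)\}$ exists. Then $-U^c(L)-V^c(-L)$ has the maximum value $c$, attained at an equivariant order continuous linear map $L_0$. If $c=U(x_0)+V(x_0)$, then $L_0$ and $-L_0$ are subgradients at $x_0$ of $U$ and $V$, respectively.*

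*Proof.* The element $c$ is fixed by $G$, being the infimum of an invariant set. Theorem 3.2, applied to $U-c$ and $V$, gives
$$L_0(a-b)\le U(a)+V(b)-c\qquad(a\in D(U),\ b\in D(V)).$$
So $U^c(L_0)+V^c(-L_0)\le-c$. The opposite inequality holds for every $L$ for which both conjugates exist, as one sees by using the same point in both suprema. For the last assertion take $b=x_0$, and then $a=x_0$. □

We end with a Farkas-type result for convex and linear constraints.

**Corollary 4.2.** *Let $G$ act on $X$ by positive maps, and let $D\subset X$. Let $U_0:D\to R$ and $H=(U_1,\dots,U_q):D\to X^q$ be convex and equivariant, and let $K:X\to X^n$ be linear and equivariant. Suppose that*

*4.2.1) for every $(w,z)\in X^q\times K(X)$ there are $t>0$ and $x\in D$ with $H(x)\le tw$ and $Kx=tz$;*

*4.2.2) $U_0(x)\ge0$ whenever $x\in D$, $H(x)\le0$ and $Kx=0$.*

*Then there are equivariant linear maps $L_1,\dots,L_q:X\to R$ and $\Lambda:K(X)\to R$, with each $L_i$ positive and order continuous, such that*
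$$U_0(x)+\sum_{i=1}^qL_i(U_i(x))+\Lambda(Kx)\ge0\qquad(x\in D).$$

*Proof.* Apply Theorem 3.1 on the space $X^q\times K(X)$ to
$$A=\{((w,Kx),y):x\in D,\ w\ge H(x),\ y\ge U_0(x)\},$$
and write $-L_0(w,z)=\sum_iL_iw_i+\Lambda z$. Then $U_0(x)+\sum_iL_iw_i+\Lambda(Kx)\ge0$ whenever $w\ge H(x)$. The choice $w=H(x)$ gives the inequality. Adding arbitrarily large multiples of $v\in X^+$ to $w_i$ gives $L_iv\ge0$, and Lemma 2.4 gives order continuity. □

Condition 4.2.1) follows from the constraint qualification 4.1.1) of [5]. Unlike [5, Theorem 4.2], the corollary asserts neither positivity nor order continuity for the multiplier of the linear constraints. Positivity can in fact fail: for $D=X=R=\mathbb R$, $U_1=-1$ and $U_0(x)=Kx=x$, necessarily $\Lambda z=-z$.
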